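# Inconsistency Sets of the Exact Maximum Likelihood Estimator in Smooth, Root-$n$ Estimable Ergodic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the sets of parameter values at which the exact maximum likelihood estimator (MLE) can fail to be consistent in probability when the observations are stationary and ergodic. We consider compact $d$-dimensional models whose observed information is bounded above by a multiple of $n$, and in which some estimator has root-$n$ accuracy in $L^p$, $p>d$, after a random initial period. In this class, the inconsistency sets are exactly the $G_{\delta\sigma}$ sets of Lebesgue measure zero. Each is realized on a finite alphabet, by a model with polynomial likelihood in which maximum pseudolikelihood is consistent everywhere. Suppose in addition that the strong mixing coefficients, taken uniformly in the parameter, satisfy $\sum n^{a-1}\alpha(n)<\infty$ with $0<a<d/2$. Then the inconsistency set has $(d-2a)$-dimensional Hausdorff measure zero, and every such null set is contained in the inconsistency set of such a model.

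*Mathematics Subject Classification (2020):* Primary 62F12; Secondary 62M09, 60G10, 28A78.

*Key words:* MLE; Inconsistency; Exceptional set; Stationarity; Ergodicity; Hausdorff measure.

## 1 Introduction

This paper measures how far consistency of the exact MLE extends when independence is replaced by stationarity and ergodicity. We work with smooth finite-dimensional models in which the parameter can be estimated at the root-$n$ rate, in the sense of Definition 2.1. There are two results. First, without any mixing assumption, the MLE is consistent in probability at almost every parameter value, and nothing more is true: every null $G_{\delta\sigma}$ set is precisely the set of failures in some model. Second, a polynomial mixing condition of order $a<d/2$ confines the failures to a null set for $(d-2a)$-dimensional Hausdorff measure, and failure can occur throughout any such set.

The question comes from Sagara (2004), who treats the exact likelihood of an ergodic process by Birkhoff's theorem and martingale convergence. His estimation set is relatively compact in total variation. Because distinct stationary ergodic laws are mutually singular, such a set contains only finitely many laws of the process (Proposition 2.1). At the end of his Section 3.3, Sagara suggests an extension to relatively compact parameter sets under his condition (D-8), which asks that the likelihood ratio of each false parameter to the true one have a limit below one.

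For false parameters, that condition holds in every identifiable ergodic model. In particular, contrary to his Remark 3.4, it holds in the i.i.d. counterexample of Ferguson (1982). Ferguson's example, however, rests on extremely sharp likelihood peaks. We ask what remains of the suggestion when such peaks are excluded and dependence is the only difficulty.

Among the most general consistency theorems for exact likelihoods are those of Douc, Moulines, Olsson, and van Handel (2011) for hidden Markov models, and of McGoff, Mukherjee, Nobel, and Pillai (2015) for dynamical systems observed with noise. Both assume that false parameters can be separated from the true one at an exponential rate (their conditions (A6) and (S6), respectively). Ergodicity does not provide this separation (Shields (1993)), and Takeuchi and Barron (2024) remark that non-Markov models still have to be treated case by case. On the negative side, Brand and Hendrey (2019) show, for a countable parameter set, that convergence of likelihood ratios does not imply consistency of the MLE. We know of no earlier description of the sets on which the MLE can fail in smooth ergodic models.

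Our examples have none of the familiar defects. The alphabet is finite, the likelihood is a polynomial in the parameter, and the law of a single observation identifies the parameter. The pseudolikelihood estimator of Choirat, Hess, and Seri (2003), which ignores the dependence, is strongly consistent everywhere. The failure is caused by using the exact likelihood.

Section 2 defines the class of models. Section 3 states the theorems. Section 4 explains the method and its sources. Section 5 constructs and analyzes the examples, and Section 6 proves the theorems.

## 2 Description of the Problem

Let $\mathcal X$ be a measurable space and $\{X_s\}_{s=1}^\infty$ the coordinate process on $\mathcal X^\infty$. Write $X^n=(X_1,\dots,X_n)$ and $\mathscr F_n=\sigma(X^n)$. We first record why total variation compactness must be abandoned.

**Proposition 2.1.** *A set of stationary ergodic laws on $\mathcal X^\infty$ that is relatively compact in total variation is finite.*

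*Proof.* Two distinct laws differ on a cylinder set. By Birkhoff's theorem, its limiting frequency separates them almost surely, so their distance is one. A totally bounded set with this property is finite. ∎

### 2.1 Exact Maximum Likelihood Estimation

Fix a compact set $\Theta\subset\mathbb R^d$ with nonempty interior. A *model* is a family $\{P_\theta\mid\theta\in U\}$ of stationary ergodic laws, indexed by a bounded open set $U\supset\Theta$, such that $X^n$ has a jointly measurable density $f_n(x;\theta)$ with respect to a $\sigma$-finite measure $\nu_n$. An *MLE* is a sequence of measurable maps $\hat\theta_n:\mathcal X^n\to\Theta$ such that $\hat\theta_n(x)$ maximizes $f_n(x;\cdot)$ over $\Theta$. Its *inconsistency set* is
$$\mathscr I=\{\theta^*\in\Theta\mid \hat\theta_n\text{ does not converge to }\theta^*\text{ in }P_{\theta^*}\text{-probability}\}.$$
The set $\mathscr I_{\rm a.s.}\supset\mathscr I$ is defined in the same way with almost sure convergence.

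The uniform strong mixing coefficient is
$$\alpha(n)=\sup|P_\theta(A\cap B)-P_\theta(A)P_\theta(B)|,$$
where the supremum is over $\theta\in U$, $k\ge1$, $A\in\mathscr F_k$, and $B\in\sigma(X_s,\ s\ge k+n)$.

A $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets. We write $\mathcal H^s$ for Hausdorff measure and $B(\theta,r)$ for a Euclidean ball. The letter $C$ denotes constants that do not depend on the sample size.

### 2.2 Root-$n$ Regular Models

**Definition 2.1.** A model is *root-$n$ regular* if the following conditions hold.

(i) For each $n$ and $x$, the function $f_n(x;\cdot)$ is either identically zero, or positive and twice continuously differentiable on $U$ with $-\nabla^2\log f_n(x;\theta)\le Cn\,\mathrm{Id}$. The constant does not depend on $n,x,\theta$.

(ii) There are estimators $T_n:\mathcal X^n\to\mathbb R^d$, a number $p>d$, and a measurable map $\tau:\mathcal X^\infty\to\mathbb N\cup\{\infty\}$ such that
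$$\sup_{\theta\in U}P_\theta(\tau>n)\to0,\qquad \sup_{n,\ \theta\in U}E_\theta\big[(\sqrt n\,|T_n-\theta|)^p;\ \tau\le n\big]<\infty .$$

Condition (i) bounds the observed information per observation. It also makes the likelihood continuous, so an MLE exists. With $\tau\equiv1$, condition (ii) is the usual moment bound for a root-$n$ estimator. The random time allows an atypical initial stretch of data. It need not be a stopping time, and no rate is imposed on its tail.

By Markov's inequality and the Borel–Cantelli lemma, (ii) gives, for all $K,\varepsilon>0$ and $\theta\in U$,
$$\limsup_n\ \sup_{\theta'\in U} P_{\theta'}(\sqrt n\,|T_n-\theta'|>K)\le CK^{-p},\tag{2.1}$$
$$|T_N-\theta|\le N^{\varepsilon-1/2}\ \text{ for all large }N\in\{1,2,4,8,\dots\},\quad P_\theta\text{-a.s.}\tag{2.2}$$

## 3 Main Results

### 3.1 Inconsistency Sets under Ergodicity

**Theorem 3.1.**

(i) *In a root-$n$ regular model, the set $\mathscr I$ of any MLE is a $G_{\delta\sigma}$ set of Lebesgue measure zero.*

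(ii) *Let $E\subset\Theta$ be a $G_{\delta\sigma}$ set of Lebesgue measure zero. There is a root-$n$ regular model on $\mathcal X=\{0,1\}^{d+3}$ in which $\mathscr I=E$ for every MLE. In this model, each $f_n(x;\cdot)$ is a polynomial, the law of $X_1$ determines $\theta$, and $\alpha(n)\to0$.*

(iii) *Suppose that $E$ in* (ii) *is a $G_\delta$ set, and let $\theta^\circ\notin E$ be an interior point of $\Theta$. The model can be chosen so that, for each $\theta^*\in E$, a subsequence of $\hat\theta_n$ converges to $\theta^\circ$ in $P_{\theta^*}$-probability.*

**Example 3.1.** Let $\Theta=[0,1]$. There is a model as in (ii) whose MLE is consistent exactly at the irrational parameter values. There is another whose MLE fails exactly at the Liouville numbers, and hence on a residual set.

**Remark 3.1.** In the models of (ii), the alphabet is finite and the support of $f_1(\cdot;\theta)$ does not depend on $\theta$. By Birkhoff's theorem, $n^{-1}\sum_{s\le n}\log f_1(X_s;\theta)$ converges uniformly on $\Theta$, $P_{\theta^*}$-almost surely. The limit is continuous and has the unique maximizer $\theta^*$. Thus maximum pseudolikelihood is strongly consistent on all of $\Theta$.

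**Remark 3.2.** Condition (ii) of Definition 2.1 cannot be replaced by identifiability. Let $\Theta$ be an interval in $U=(1/4,3/4)$, and let $K\subset\Theta$ be a Cantor set of positive measure. Take an increasing homeomorphism $\chi$ of $U$, smooth up to the boundary, whose derivative vanishes exactly on $K$. Then $\chi(K)$ is a compact null set.

Apply the construction behind Theorem 3.1(ii) to $\chi(K)\subset\chi(\Theta)$. By (5.4) below, its log-likelihood has first derivative at most $4n$ in absolute value. Hence the identifiable model $\{P_{\chi(\theta)}\}$ satisfies Definition 2.1(i), and its inconsistency set is $K$.

### 3.2 Inconsistency Sets under Polynomial Mixing

**Theorem 3.2.** *Let $0<a<d/2$, and consider the condition*
$$\sum_{n=1}^\infty n^{a-1}\alpha(n)<\infty.\tag{3.1}$$

(i) *In a root-$n$ regular model satisfying* (3.1), *every MLE has $\mathcal H^{d-2a}(\mathscr I)=0$, and $\mathscr I_{\rm a.s.}$ has Hausdorff dimension at most $d-2a$.*

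(ii) *Let $E\subset\Theta$ satisfy $\mathcal H^{d-2a}(E)=0$, and let $\theta^\circ\notin E$ be an interior point of $\Theta$. There is a root-$n$ regular model satisfying* (3.1) *in which, for every MLE and each $\theta^*\in E$, a subsequence of $\hat\theta_n$ converges to $\theta^\circ$ in $P_{\theta^*}$-probability. Its alphabet is $\{0,1\}^{d+3}$, its likelihoods are polynomials, and the law of $X_1$ determines $\theta$.*

Thus the MLE can fail throughout $E$ in a root-$n$ regular model satisfying (3.1) if and only if $\mathcal H^{d-2a}(E)=0$. Since such a set can have dimension $d-2a$, the bound for $\mathscr I_{\rm a.s.}$ is also attained.

**Remark 3.3.** Theorem 3.1(i) concerns convergence in probability. We do not know whether $\mathscr I_{\rm a.s.}$ must be null without a mixing assumption. Theorem 3.2(ii) gives $\mathscr I\supset E$ and does not assert equality.

## 4 Comments on the Technique

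The proof that $\mathscr I$ is null combines three facts.

- By martingale convergence, the posterior mass of distant parameters tends to zero for almost every true value. This is Doob's (1949) argument, the integrated counterpart of Sagara's.
- By Definition 2.1(i), a likelihood peak has mass at least of order $n^{-d/2}$ times its height.
- By Definition 2.1(ii), the relevant part of the integrated likelihood is at most of order $n^{-d/2}$ times the true likelihood. This is the mechanism of Rissanen's (1986) coding bound.

The two powers of $n$ cancel exactly, so no rate is needed in Doob's theorem. For Theorem 3.2(i) we add the median device of Nemirovsky and Yudin (1983) and a covering argument.

The examples exploit the same cancellation. Under every parameter $\theta$, the process occasionally spends a long time imitating its own law under another parameter $\xi$. The imitation must contain shorter imitations, as the genuine law does, so we organize the process as a stack. Its stationary version comes from the queueing construction of Loynes (1962).

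An imitation of length about $M$ also carries a reading of $\theta$ with precision $M^{-1/2}$. The reading is encrypted by a one-time pad (Shannon (1949)) whose key lies $M$ letters away. Short samples learn nothing from it, which preserves the information bound. A long sample from $P_\xi$, however, can be misread as an imitation. Fitting $\theta$ to the spurious reading then multiplies the likelihood by about $M^{d/2}$.

The form of Theorem 3.1 is borrowed from Zahorski (1946), who showed that the nondifferentiability sets of Lipschitz functions on the line are the null $G_{\delta\sigma}$ sets. The use of square roots of likelihood ratios in Lemma 5.3 follows Ibragimov and Has'minskii (1981). Apart from textbook facts, the only result used without proof is a theorem of Baum and Katz (1965), stated in the proof of Lemma 5.2.

## 5 Auxiliary Results

### 5.1 Two Inequalities

For nonnegative measurable $\varphi,g$, a measurable set $A$, and $\eta>0$, we have
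$$\int_{A\cap\{g>\eta\varphi\}}\varphi\,d\nu_n\le\eta^{-1}\int_A g\,d\nu_n.\tag{5.1}$$

**Lemma 5.1.** *Let $\psi$ be identically zero on $U$, or positive and twice continuously differentiable with $-\nabla^2\log\psi\le C_0n\,\mathrm{Id}$. If $B(\theta,n^{-1/2})\subset U$, then*
$$\psi(\theta)\le Cn^{d/2}\int_{B(\theta,n^{-1/2})}\psi(\theta')\,d\theta',$$
*where $C$ depends only on $C_0$ and $d$.*

*Proof.* For $|u|<n^{-1/2}$, Taylor's formula gives
$$\psi(\theta+u)\ge\psi(\theta)\exp\big(\langle\nabla\log\psi(\theta),u\rangle-C_0/2\big).$$
Average over the ball and apply Jensen's inequality. ∎

We always take $n$ so large that the ball lies in $U$ for every $\theta\in\Theta$.

### 5.2 The Stack Model

After scaling and translation, we may assume $\Theta\subset U=(1/4,3/4)^d$. Fix an interior point $\theta^\circ$ of $\Theta$.

**Types.** The model is specified by a countable set of *types* $i$. Each has a *target* $\xi_i\in U$ and three numbers $M_i,A_i,\lambda_i$, which are integer powers of two. We require
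$$A_i\to\infty,\qquad M_i^{-1/2}\le\lambda_i\le A_i,\qquad \sum_iA_i^{d+2}M_i^{-d/2}<\infty.\tag{5.2}$$
Define
$$L_i=8M_i,\qquad q_i=A_i^{d+2}M_i^{-1-d/2},\qquad 2^{h_i}=(M_i/A_i)^d,\qquad 2^{k_i}=M_i/\lambda_i,$$
$$\Gamma_i=\{v\in\mathbb Z^d\mid 0\le v_j-M_i\theta^\circ_j<M_i/A_i,\ j=1,\dots,d\}.$$

By (5.2), $A_i^2\le M_i$ with finitely many exceptions. After deleting finitely many types, we may therefore assume that $h_i,k_i$ are positive integers and
$$h_i+k_i\le M_i,\qquad \Gamma_i/M_i\subset\Theta,\qquad \sum_iq_iL_i\le1/4.$$
The set $\Gamma_i$ has $2^{h_i}$ elements. Fix a bijection $c_i:\Gamma_i\to\{0,1\}^{h_i}$.

**Letters and words.** A *letter* is a pair $(y,z)\in\{0,1\}^d\times\{0,1\}$. Under the law $p_\xi$, all its bits are independent, $y_j$ is Bernoulli$(\xi_j)$, and $z$ is fair.

A *word of type $i$ with argument $\vartheta\in U$* is drawn as follows. We omit the index on $M,h,k$.

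1. Draw $L_i$ independent letters from $p_{\xi_i}$. The $z$-bits at positions $M+1,\dots,M+h$ are the *key*.
2. Replace the $z$-bits at positions $M+h+1,\dots,M+h+k$ by the *marker*, which consists of $k-1$ zeros followed by a one.
3. Independently draw $V$ from the law $b_{i,\vartheta}$ with independent Binomial$(M,\vartheta_j)$ coordinates. If $V\in\Gamma_i$, replace the $z$-bits at positions $2M+1,\dots,2M+h$ by the sum modulo two of the key and $c_i(V)$.

Let $R_{i,\vartheta}$ be the law of the word, and $R_i^0$ the law obtained by omitting step 3. Call $\{M+l,2M+l\}$, $1\le l\le h$, a *pair* of positions. Words have three properties.

- **(W1)** The $y$-parts are i.i.d. with mean $\xi_i$, under both laws.
- **(W2)** A segment containing no pair has the same law under $R_{i,\vartheta}$ as under $R_i^0$. A segment containing a pair has more than $M_i$ letters and contains the marker.
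- **(W3)** $R_{i,\vartheta}\le\big(1+M_i^d\,b_{i,\vartheta}(\Gamma_i)\big)R_i^0$.

For (W2), note that given $V$, different pairs are independent and each member of a pair is a fair bit. For (W3), note that given $V\in\Gamma_i$, the density with respect to $R_i^0$ is at most $2^{h_i}\le M_i^d$.

**The process.** Let $\{I_s\}_{s\in\mathbb Z}$ be i.i.d., with $I_s=i$ with probability $q_i$ and $I_s=0$ otherwise. Put $L_0=0$. A machine with parameter $\theta$ keeps a stack of unfinished words. At time $s$ it performs two operations, using fresh independent randomness.

1. If the stack is empty, the time $s$ is called *idle*. The machine prints a letter drawn from $p_\theta$ and sets $\vartheta_s=\theta$. Otherwise it prints the next letter of the top word, sets $\vartheta_s$ equal to that word's target, and removes the word if it is finished.
2. If $I_s=i\ne0$, it pushes a new word drawn from $R_{i,\vartheta_s}$.

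The observation $X_s\in\{0,1\}^{d+3}$ consists of the printed letter and two flags. The flag $e_s$ indicates a removal, and $o_s$ indicates a push. A word pushed at an idle time is called *primary*.

The number $W_s$ of unprinted letters at the start of time $s$ obeys $W_{s+1}=(W_s-1)^++L_{I_s}$. This recursion has the stationary solution
$$W_s=\sup_{N\ge1}\big(L_{I_{s-1}}+\dots+L_{I_{s-N}}-N+1\big),$$
which is finite by the strong law of large numbers. Summing the recursion over $[1,n]$, dividing by $n$, and applying the ergodic theorem gives
$$\pi:=P(W_s=0)=1-\sum_iq_iL_i\ge3/4.\tag{5.3}$$

Run the machine from each zero of $W$, with an empty stack, until the next zero. The output is a stationary function of an i.i.d. sequence, so its law $P_\theta$ is stationary and ergodic. We take $\nu_n$ to be counting measure.

The sequence $I$ determines the idle times, the flags, and which position of which word is printed at each time. Given $I$, the idle letters and the words are independent. Only idle letters and primary words have laws depending on $\theta$.

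**Reading a sample.** The number of words on the stack changes by $o_s-e_s$ at time $s$. Hence a sample $x\in\mathcal X^n$ determines this height, up to an additive constant, at the start of each time in $[1,n]$. Call the times of minimal height *lowest*. Let $\ell(x)=(\ell_1,\dots,\ell_m)$ be the letters at these times, and let $T_n(x)$ be the average of their $y$-parts. If $[1,n]$ contains an idle time, its lowest times are exactly its idle times.

Define two events in $\sigma(I)$:
$$G_n=\{[1,n]\text{ contains at least }n/2\text{ idle times}\},\qquad D_n=\{[1,n]\text{ contains no idle time}\}.$$
By (5.3), almost surely $G_n$ holds for all large $n$.

**Lemma 5.2.** *The stack model is root-$n$ regular, its likelihoods are polynomials, the law of $X_1$ determines $\theta$, and $\alpha(n)\le P(D_n)\to0$. If $a>0$ and $\sum_iq_iL_i^{1+a}<\infty$, then* (3.1) *holds.*

*Proof. Smoothness.* Given $I$, the sample $X^n$ can be simulated from $n$ independent Bernoulli$(\theta)$ vectors and randomness not involving $\theta$. Indeed, an idle letter needs one vector. By (W2), a primary word of type $i$ needs none unless more than $M_i$ of its letters are printed in $[1,n]$, in which case $M_i$ vectors suffice. Thus, for every $G\in\sigma(I)$,
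$$P_\theta(X^n=x,\ G)=\sum_{\omega}\kappa_G(x\mid\omega)\,\beta_\theta(\omega).\tag{5.4}$$
Here $\beta_\theta$ is the law of the $n$ vectors, $\kappa_G\ge0$ does not depend on $\theta$, and $\sum_x\kappa_G(x\mid\omega)\le1$.

The right side is a polynomial, which is positive on $U$ or identically zero. Each function $e^{8n|\theta|^2}\beta_\theta(\omega)$ is log-convex on $U$, and sums of log-convex functions are log-convex. So every function (5.4) satisfies Definition 2.1(i) with constant 16.

*Estimability.* Let $\tau$ be the least $N$ such that $G_n$ holds for all $n\ge N$. It is almost surely finite, and its law does not depend on $\theta$. It is a function of the observed sequence, because the positive idle times are the times of overall minimal height. Given $I$, on $\{\tau\le n\}$, the estimator $T_n$ averages at least $n/2$ independent Bernoulli$(\theta)$ vectors. Hoeffding's inequality gives Definition 2.1(ii) for every $p$.

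By (W1), the $y$-part of $X_1$ has mean $\pi\theta$ plus a constant, so the law of $X_1$ determines $\theta$.

*Mixing.* Start a second machine at time 1, with an empty stack and the same random inputs. Its output is independent of $\{X_s\}_{s\le0}$. By monotonicity of the recursion for $W$, it is idle whenever the first machine is. Outside $D_n$, the two outputs therefore agree from time $n$ onward. Hence $\alpha(n)\le P(D_n)$.

On $D_n$, let $s\le0$ be the last idle time. Since $W_n\ge1$, we have $L_{I_s}+\dots+L_{I_{n-1}}\ge n-s\ge n$. Thus
$$P(D_n)\le P\Big(\sup_{N\ge n}Z_N/N\ge1\Big),$$
where $Z_N$ is the $N$-th partial sum of i.i.d. copies of $L_{I_0}$.

Baum and Katz (1965, Theorem 3) prove that, for i.i.d. summands with mean $\mu$ and a finite absolute moment of order $1+a>1$,
$$\sum_nn^{a-1}P\Big(\sup_{N\ge n}|Z_N/N-\mu|>\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0.$$
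Since $\mu\le1/4$, this gives (3.1). ∎

### 5.3 The Likelihood of the Stack Model

Put $\varphi_n(x;\theta)=P_\theta(X^n=x,\ G_n)$. Call $x$ *good* if $\varphi_n(x;\theta)>0$. By (5.4), this does not depend on $\theta$. A good sample has $m\ge n/2$ lowest times, and its flag $e$ is zero at all of them.

Fix $\theta^*\in\Theta$ and abbreviate $\varphi_n(X^n;\theta)$ to $\varphi_n(\theta)$. The symbols $O_P$ and $o_P$ refer to $P_{\theta^*}$. Ratios are evaluated on $G_n$, whose probability tends to one.

**Lemma 5.3.** *For every $\delta>0$,*
$$\sup_{\theta\in\Theta}\frac{\varphi_n(\theta)}{\varphi_n(\theta^*)}=O_P(1),\qquad \sup_{\theta\in\Theta,\ |\theta-\theta^*|\ge\delta}\frac{\varphi_n(\theta)}{\varphi_n(\theta^*)}=o_P(1).$$
*If $\zeta_n\in U$ is nonrandom and $|\zeta_n-\theta^*|=O(n^{-1/2})$, then $\varphi_n(\theta^*)/\varphi_n(\zeta_n)=O_P(1)$.*

*Proof.* The Hellinger affinity of $p_\theta$ and $p_{\theta^*}$ is at most $e^{-|\theta-\theta^*|^2/2}$. Given $I$, on $G_n$, the string $\ell(X^n)$ consists of at least $n/2$ independent idle letters. Grouping samples by $\ell(x)$ and applying the Cauchy–Schwarz inequality gives
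$$\sum_x\sqrt{\varphi_n(x;\theta)\varphi_n(x;\theta^*)}\le e^{-n|\theta-\theta^*|^2/4}.$$
By (5.4), Lemma 5.1 applies to $\sqrt{\varphi_n(x;\cdot)}$. For compact $K\subset\Theta$, it follows that
$$E_{\theta^*}\Big[\sup_{\theta\in K}\sqrt{\varphi_n(\theta)/\varphi_n(\theta^*)};\ G_n\Big]\le Cn^{d/2}\int_{\operatorname{dist}(\theta,K)\le n^{-1/2}}e^{-n|\theta-\theta^*|^2/4}\,d\theta .$$
This is bounded, and it tends to zero if $\theta^*\notin K$.

For the last assertion, (5.4) and the Cauchy–Schwarz inequality give
$$\sum_{x\text{ good}}\frac{\varphi_n(x;\theta^*)^2}{\varphi_n(x;\zeta_n)}\le\sum_\omega\frac{\beta_{\theta^*}(\omega)^2}{\beta_{\zeta_n}(\omega)}\le e^{6n|\zeta_n-\theta^*|^2}.$$
The left side is $E_{\theta^*}[\varphi_n(\theta^*)/\varphi_n(\zeta_n);G_n]$. ∎

The next lemma expresses the fact that a word of type $i$ imitates $P_{\xi_i}$.

**Lemma 5.4.** *Let $x$ be good, with $\ell(x)=\ell$ of length $m$. If $r\ge1$ and $r+m<L_i$, then for every $\theta\in U$,*
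$$f_n(x;\theta)\ \ge\ q_i\,\frac{R_{i,\theta}\{w\mid (w_{r+1},\dots,w_{r+m})=\ell\}}{p_{\xi_i}^{\otimes m}(\ell)}\ \varphi_n(x;\xi_i).$$

*Proof.* Consider a time $s$ with $e_s=0$. Its *sequel* consists of $o_s$ and the observations strictly between $s$ and the next time of the same height. The sequel does not involve the letter printed at $s$ or the words already on the stack. Its conditional law, given the past and that letter, depends only on $\vartheta_s$. Denote it by $\Lambda_{\vartheta_s}$.

Consequently, under $P_{\xi_i}$, the sequels of successive idle times are i.i.d. with law $\Lambda_{\xi_i}$ and independent of the idle letters. Under any $P_\theta$, the sequels of the nonfinal letters of a word of type $i$ are i.i.d. with this same law and independent of the word.

Let $s_1<\dots<s_m$ be the lowest times of $x$. Say that sequels $\sigma_0,\dots,\sigma_m$ *fit* $x$ if:

- the observations in $\sigma_0$ end with the possibly empty string $x_1,\dots,x_{s_1-1}$;
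- for $1\le j<m$, $\sigma_j$ is the sequel of $s_j$ shown in $x$;
- $\sigma_m$ begins with the flag $o$ of $x_{s_m}$, followed by $x_{s_m+1},\dots,x_n$.

Let $J$ be the probability that $m+1$ independent $\Lambda_{\xi_i}$-sequels fit $x$.

A given time $s$ is idle with probability $\pi$, independently of the inputs from time $s$ onward. Summing over the last idle time $s<s_1$ gives
$$\varphi_n(x;\xi_i)=\pi\,p_{\xi_i}^{\otimes m}(\ell)\,J.$$

Under $P_\theta$, the sample $x$ also arises in the following way. At the last idle time $s<s_1$, a word $w$ of type $i$ is pushed. Its letter $w_{r+1}$ is printed at time $s_1$, its segment $(w_{r+1},\dots,w_{r+m})$ equals $\ell$, and the sequels of $w_r,\dots,w_{r+m}$ fit $x$. Summing over $s$ removes the constraint on the printing time, so this event has probability
$$\pi\,q_i\,R_{i,\theta}\{w\mid (w_{r+1},\dots,w_{r+m})=\ell\}\,J.$$
Comparing the two expressions proves the lemma. ∎

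Call a type *near* $\theta^*$ if $|\xi_i-\theta^*|\le M_i^{-1/4}$, and *far* otherwise.

**Theorem 5.1.** *Consider any MLE in the stack model.*

(i) *Suppose that, for each $\varepsilon>0$, only finitely many types near $\theta^*$ have $\lambda_i>\varepsilon$. Then $\hat\theta_n\to\theta^*$ in $P_{\theta^*}$-probability.*

(ii) *Suppose that an infinite sequence of distinct types satisfies $|\xi_i-\theta^*|\le\sqrt d\,M_i^{-1/2}$. Along this sequence, with $n=6M_i$, for every $\delta>0$,*
$$P_{\theta^*}(|\hat\theta_n-\theta^\circ|<\delta)\ge\frac{\lambda_i}{1+\lambda_i}-o(1).$$

*Proof.* On $D_n$, the only primary word that can contribute letters to $X^n$ is the one pushed at the last idle time before time 1. Let $D_{n,i}\subset D_n$ be the event that this word has type $i$ and that both positions of one of its pairs are printed in $[1,n]$. These events are disjoint and belong to $\sigma(I)$. For good $x$,
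$$f_n(x;\theta)=\varphi_n(x;\theta)+g_*(x)+\sum_ig_i(x;\theta),\tag{5.5}$$
where
$$g_i(x;\theta)=P_\theta(X^n=x,\ D_{n,i}),\qquad g_*(x)=P_\theta\Big(X^n=x,\ D_n\setminus\bigcup_iD_{n,i}\Big).$$
By (W2), $g_*$ does not depend on $\theta$.

Define $g_i^0(x)$ like $g_i(x;\theta)$, but with the primary word drawn from $R_i^0$. It does not depend on $\theta$, and (W3) gives
$$g_i(x;\theta)\le\big(1+M_i^d\,b_{i,\theta}(\Gamma_i)\big)g_i^0(x).\tag{5.6}$$
The total mass of $g_*+\sum_ig_i^0$ is $P(D_n)\to0$. By (5.1),
$$g_*(X^n)+\sum_ig_i^0(X^n)=o_P(\varphi_n(\theta^*)).\tag{5.7}$$

*Proof of* (i). Since $f_n(X^n;\theta^*)\ge\varphi_n(\theta^*)$, Lemma 5.3, (5.5) and (5.7) reduce the claim to
$$\sup_{\theta\in\Theta}\sum_ig_i(X^n;\theta)=o_P(\varphi_n(\theta^*)).\tag{5.8}$$

Suppose that $D_{n,i}$ occurs and the flags are those of a good sample. The primary word is at the bottom of the stack, and it is printed at some time in $[1,n]$. So the minimal height is one, and the first lowest time prints a letter of this word. No word is removed at a lowest time. Therefore $\ell(X^n)$ is exactly the segment of the primary word printed in $[1,n]$. By (W2), it contains the marker of type $i$, and
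$$M_i<n,\qquad n/2\le m\le 8M_i.$$

*Near types.* Only those with $M_i\ge n/16$ can contribute to (5.8). If there are any, let $\varepsilon_n$ be the supremum of their $\lambda_i$, and $k$ the minimum of their $k_i$. By hypothesis $\varepsilon_n\to0$, and $2^{-k}\le16\varepsilon_n/n$.

Each of their markers ends with $k-1$ zeros and a one. Given $I$, on $G_n$, the $z$-bits of $\ell(X^n)$ are independent and fair. They contain that string with probability at most $n2^{-k}\le16\varepsilon_n$. So, with probability tending to one, every near type contributes zero for every $\theta$.

*Far types.* Let $\mathcal G_n$ be the set of good $x$ with $|T_n(x)-\theta^*|\le n^{-1/4}/2$. Then $P_{\theta^*}(X^n\in\mathcal G_n)\to1$. A far type with $M_i<n$ has $|\xi_i-\theta^*|>n^{-1/4}$. Conditioning on $I$ and using (W1) and Hoeffding's inequality, we obtain
$$\sum_{x\in\mathcal G_n}g_i^0(x)\le 2d\,e^{-\sqrt n/(4d)}P(D_{n,i}).$$
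By (5.6),
$$\sum_{x\in\mathcal G_n}\ \sup_\theta\sum_{i\text{ far}}g_i(x;\theta)\le4d\,n^de^{-\sqrt n/(4d)}\to0.$$
Now (5.1) completes the proof of (5.8).

*Proof of* (ii). We first bound the likelihood away from $\theta^\circ$. Let $|\theta-\theta^\circ|\ge\delta$. All but finitely many types satisfy $\sqrt d/A_i\le\delta/2$. For these, Hoeffding's inequality gives $b_{i,\theta}(\Gamma_i)\le2d\,e^{-M_i\delta^2/(2d)}$. So the factor in (5.6) is bounded uniformly over all types and all such $\theta$. By (5.5), (5.7) and Lemma 5.3, along the given sequence,
$$\sup_{\theta\in\Theta,\ |\theta-\theta^\circ|\ge\delta}f_n(X^n;\theta)=O_P(\varphi_n(\theta^*))=O_P(\varphi_n(\xi_i)).\tag{5.9}$$

We next find a higher peak. Omit the index on $M,A,\lambda,h,k$. On $G_n$, the string $\ell=\ell(X^n)$ has length $m\in[3M,6M]$. Let $Z$ count the $u\in\{0,\dots,M-1\}$ for which its $z$-bits at positions $u+h+1,\dots,u+h+k$ form the marker.

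Overlapping occurrences of the marker are impossible, and disjoint ones are independent. Given $I$, on $G_n$, we therefore have $EZ=M2^{-k}=\lambda$ and $EZ^2\le\lambda+\lambda^2$. Hence
$$P_{\theta^*}(G_n,\ Z>0)\ge P(G_n)\frac{\lambda}{1+\lambda}.\tag{5.10}$$

On this event, take such a $u$ and put $r=M-u$. Then $r\ge1$ and $r+m\le7M<L_i$. Place $\ell$ at positions $r+1,\dots,r+m$ of a word. Its marker falls in the prescribed place, and it covers all $h$ pairs. The sums modulo two over these pairs form $c_i(v)$ for exactly one $v\in\Gamma_i$. Retaining only the outcome $V=v$ gives
$$R_{i,\theta}\{w\mid (w_{r+1},\dots,w_{r+m})=\ell\}\ge b_{i,\theta}(v)\,2^{h+k}\,p_{\xi_i}^{\otimes m}(\ell).$$

Take $\theta=v/M\in\Theta$. The law Binomial$(M,v_j/M)$ has its mode at $v_j$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $3\sqrt M$ points. Thus $b_{i,\theta}(v)\ge(4\sqrt M)^{-d}$, and Lemma 5.4 gives
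$$\frac{f_n(X^n;v/M)}{\varphi_n(\xi_i)}\ \ge\ \frac{A^{d+2}}{M^{1+d/2}}\Big(\frac MA\Big)^d\frac M\lambda\,(4\sqrt M)^{-d}=\frac{A^2}{4^d\lambda}\ \ge\ \frac A{4^d}.$$
Since $A\to\infty$, comparison with (5.9) shows that $|\hat\theta_n-\theta^\circ|<\delta$ on the event in (5.10), outside a set of probability $o(1)$. ∎

## 6 Proofs of the Theorems

### 6.1 Proof of Theorem 3.1(i)

By Scheffé's lemma, $\rho_n(\theta)=E_\theta|\hat\theta_n-\theta|$ is continuous on $\Theta$. Since $\Theta$ is bounded,
$$\mathscr I=\bigcup_k\bigcap_N\bigcup_{n\ge N}\{\rho_n>1/k\},$$
which is a $G_{\delta\sigma}$ set.

Let $Q$ be the joint law of $\theta$ and the process when $\theta$ is uniform on $U$. Fix $k\in\mathbb N$ and a ball $B=B(c,2r)$ with rational center and radius. Put
$$u_n=\int_{B\cap U}f_n(\cdot;\theta)\,d\theta,\qquad w_n=\int_Uf_n(\cdot;\theta)\,d\theta,$$
and let $v_n$ be the $\nu_n$-density of the measure $\int_UP_\theta(\tau\le k,\ X^n\in\cdot)\,d\theta$. Evaluated at $X^n$,
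$$u_n/w_n=Q(\theta\in B\mid X^n),\qquad v_n/w_n=Q(\tau\le k\mid X^n).$$

By (2.2), $\theta$ is $Q$-almost surely a function of the observed sequence. Martingale convergence shows that the two ratios tend to $1_{\{\theta\in B\}}$ and $1_{\{\tau\le k\}}$. By Fubini's theorem, every $\theta^*$ outside a single Lebesgue-null set satisfies, for all $k$ and all such balls $B\not\ni\theta^*$,
$$u_n/v_n\to0\quad P_{\theta^*}\text{-a.s. on }\{\tau\le k\}.\tag{6.1}$$

Fix such a $\theta^*\in\Theta$. For $n\ge k$ and $K>0$, Definition 2.1(ii) and $p>d$ give
$$\int_{\{\sqrt n|T_n-\theta^*|\le K\}}v_n\,d\nu_n\le\int_{\mathbb R^d}\min\big\{1,\ C(\sqrt n|\theta-\theta^*|-K)_+^{-p}\big\}\,d\theta\le C_Kn^{-d/2}.$$
Together with (5.1) and (2.1), this yields
$$n^{d/2}v_n/f_n(X^n;\theta^*)=O_P(1).\tag{6.2}$$

If $\hat\theta_n\in B(c,r)$ and $n$ is large, Lemma 5.1 gives $f_n(X^n;\theta^*)\le f_n(X^n;\hat\theta_n)\le Cn^{d/2}u_n$. That is,
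$$1\le C\,\frac{u_n}{v_n}\cdot\frac{n^{d/2}v_n}{f_n(X^n;\theta^*)}.$$
By (6.1) and (6.2), $P_{\theta^*}(\hat\theta_n\in B(c,r),\ \tau\le k)\to0$ whenever $\theta^*\notin B(c,2r)$. Let $k\to\infty$. For each $\delta>0$, finitely many such balls $B(c,r)$ cover $\Theta\setminus B(\theta^*,\delta)$. Hence $\theta^*\notin\mathscr I$. ∎

### 6.2 Proof of Theorem 3.1(ii) and (iii)

Since $E$ is null, we can choose an interior point $\theta^\circ$ of $\Theta$ outside $E$. Write
$$E=\bigcup_{j\ge1}\bigcap_{l\ge1}O_{j,l},$$
where $O_{j,l}\subset U$ is open, decreases in $l$, and has measure at most $2^{-j-l}$.

Call a half-open dyadic cube of side $r$ *deep* in $O_{j,l}$ if $r\le2^{-j}$ and the closed ball of radius $\sqrt r+\sqrt d\,r$ about its center lies in $O_{j,l}$. The maximal deep cubes partition $O_{j,l}$. Introduce one type $i$ for each $j$, $l$, and maximal deep cube of $O_{j,l}$. Let $\xi_i$ be the center of the cube, and put
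$$M_i=r^{-2},\qquad\lambda_i=2^{-j}.$$

The volume of the cube is $M_i^{-d/2}$, so $\sum_iM_i^{-d/2}\le1$. We can therefore choose powers of two $A_i\ge1$ tending to infinity so slowly that (5.2) holds. By Lemma 5.2, the stack model has the stated regularity properties. The deletion of finitely many types in Section 5.2 does not affect what follows.

Suppose that $\theta^*\in\bigcap_lO_{j,l}$. For each $l$, some maximal deep cube contains $\theta^*$. This gives infinitely many types with $|\xi_i-\theta^*|\le\sqrt d\,M_i^{-1/2}$ and $\lambda_i=2^{-j}$. Theorem 5.1(ii), with $\delta=|\theta^*-\theta^\circ|/2$, shows that $\theta^*\in\mathscr I$.

Suppose instead that $\theta^*\in\Theta\setminus E$. A type is near $\theta^*$ exactly when its center is within $\sqrt r$ of $\theta^*$. There are two cases for each $(j,l)$.

- If $\theta^*\notin O_{j,l}$, no type coming from $(j,l)$ is near, by the definition of a deep cube.
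- If $\theta^*\in O_{j,l}$, only finitely many are near. Indeed, a sufficiently small cube with center within $\sqrt r$ of $\theta^*$ has a deep parent, so it is not maximal.

For each $j$, the point $\theta^*$ lies in only finitely many $O_{j,l}$. Hence only finitely many near types have $\lambda_i=2^{-j}$, and Theorem 5.1(i) gives $\theta^*\notin\mathscr I$. This proves (ii).

For (iii), use the prescribed $\theta^\circ$ and the single index $j=1$, and replace $\lambda_i$ by $A_i$. A point outside $E$ has finitely many near types, so Theorem 5.1(i) still applies. At a point of $E$, the lower bound in Theorem 5.1(ii) now tends to one. ∎

### 6.3 Proof of Theorem 3.2(i)

Throughout, $N$ runs over large powers of two. Since $\alpha$ is nonincreasing, (3.1) gives $\sum_NN^a\alpha(N)<\infty$ and $\alpha(n)\le Cn^{-a}$. Fix $\delta>0$.

*Step 1: a reliable preliminary estimator.* We construct $\mathscr F_N$-measurable estimators $S_N$ such that
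$$\epsilon_N:=\sup_{\theta\in U}P_\theta(|S_N-\theta|>\delta)\quad\text{satisfies}\quad\sum_NN^a\epsilon_N<\infty.\tag{6.3}$$
We use the fact that if more than half of some points lie within $t$ of $\theta$, their coordinatewise median lies within $\sqrt d\,t$ of $\theta$.

By (2.1), there is a power of two $b$ with $\sup_\theta P_\theta(|T_b-\theta|>\delta/d)\le1/4$. Apply $T_b$ to $N/b$ consecutive blocks, and let $S_N'$ be the median. The proportion of blocks with error above $\delta/d$ has variance at most
$$CN^{-1}\Big(1+\sum_{l\le N}\alpha(l)\Big)\le CN^{-\gamma},\qquad\gamma=\min(a,1/2).$$
By Chebyshev's inequality, $\sup_\theta P_\theta(|S'_N-\theta|>\delta/\sqrt d)\le CN^{-\gamma}$.

Now fix a power of two $k$ with $k\gamma>a$. Split the sample into $4k$ equal blocks, apply $S'_{N/(4k)}$ to every other block, and let $S_N$ be the median of these $2k$ values. An error above $\delta$ requires at least $k$ of them to have error above $\delta/\sqrt d$. Repeated use of the definition of $\alpha$ gives
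$$\epsilon_N\le\binom{2k}{k}\Big[(CN^{-\gamma})^k+k\,\alpha\big(N/(4k)\big)\Big].$$
This proves (6.3).

*Step 2: one measure dominates the errors at all parameters.* Let $\sigma$ be the first $n\in[N,2N]$ with $|\hat\theta_n-S_N|>2\delta$, and let $B_N$ be the event that such an $n$ exists.

On $\{\sigma=n\}$, every point of $B(\hat\theta_n,n^{-1/2})$ is more than $\delta$ from $S_N$. For $A\in\mathscr F_N$ and $\theta^*\in\Theta$, the inequality $f_n(\cdot;\theta^*)\le f_n(\cdot;\hat\theta_n)$ and Lemma 5.1 therefore give
$$P_{\theta^*}(A,\ \sigma=n)\le CN^{d/2}\int_UP_\theta(A,\ \sigma=n,\ |S_N-\theta|>\delta)\,d\theta.$$
Summing over $n$,
$$P_{\theta^*}(A\cap B_N)\le\mu_N(A):=CN^{d/2}\int_UP_\theta(A,\ |S_N-\theta|>\delta)\,d\theta .$$
The measure $\mu_N$ does not depend on $\theta^*$, and its total mass is at most $CN^{d/2}\epsilon_N$.

*Step 3: covering.* For $r,\eta>0$, put
$$E_N(r,\eta)=\{\theta^*\in\Theta\mid P_{\theta^*}(B_N,\ |T_N-\theta^*|\le r)>\eta\}.$$
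Points of this set that are more than $2r$ apart give disjoint events $\{|T_N-\theta^*|\le r\}$, each of $\mu_N$-measure above $\eta$. So $E_N(r,\eta)$ is covered by at most $CN^{d/2}\epsilon_N/\eta$ closed balls of radius $2r$. Consequently, if $r_N\to0$, then
$$\sum_NN^{d/2}\epsilon_N\,r_N^s/\eta_N<\infty\quad\Longrightarrow\quad\mathcal H^s\Big(\limsup_NE_N(r_N,\eta_N)\Big)=0.\tag{6.4}$$

*Convergence in probability.* Take $s=d-2a$, $r_N=KN^{-1/2}$ and $\eta_N=1/K$, with $K\in\mathbb N$. The series converges by (6.3). If $\theta^*$ avoids these countably many null sets, (2.1) gives
$$\limsup_NP_{\theta^*}(B_N)\le K^{-1}+CK^{-p}\quad\text{for every }K.$$
Thus $P_{\theta^*}(B_N)\to0$. Since $\epsilon_N\to0$, we get $P_{\theta^*}(|\hat\theta_n-\theta^*|>3\delta)\to0$. Taking $\delta=1,1/2,1/3,\dots$ proves $\mathcal H^{d-2a}(\mathscr I)=0$.

*Almost sure convergence.* Let $0<\varepsilon<1/2$, and take $r_N=N^{\varepsilon-1/2}$ and $\eta_N=N^{-\varepsilon}$. The series in (6.4) converges for
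$$s=\frac{d/2-a+\varepsilon}{1/2-\varepsilon}.$$
For $\theta^*$ outside the resulting null set, the Borel–Cantelli lemma and (2.2) show that almost surely only finitely many $B_N$ occur. By (6.3), also $|S_N-\theta^*|\le\delta$ eventually. Hence $\limsup_n|\hat\theta_n-\theta^*|\le3\delta$ almost surely.

Taking $\delta=1,1/2,1/3,\dots$ gives $\mathcal H^s(\mathscr I_{\rm a.s.})=0$. Letting $\varepsilon\to0$ gives the dimension bound. ∎

### 6.4 Proof of Theorem 3.2(ii)

Put $s=d-2a$. For each $l\ge1$, cover $E$ by countably many closed balls with centers in $E$ and radii in $\{1,1/2,1/4,\dots\}$, such that the $s$-th powers of the radii sum to at most $2^{-l}$. Introduce one type for each ball of each cover. Let $\xi_i$ be its center, and put $M_i=r_i^{-2}$, where $r_i$ is its radius.

Then $\sum_iM_i^{-s/2}\le1$. Choose powers of two $A_i\ge1$ with $A_i\to\infty$ and $\sum_iA_i^{d+2}M_i^{-s/2}<\infty$, and put $\lambda_i=A_i$. Condition (5.2) holds, and
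$$\sum_iq_iL_i^{1+a}=8^{1+a}\sum_iA_i^{d+2}M_i^{-s/2}<\infty.$$
By Lemma 5.2, the stack model satisfies (3.1) and has the other stated properties.

Every $\theta^*\in E$ lies in a ball of each cover, so Theorem 5.1(ii) applies to it. Because $\lambda_i\to\infty$, the corresponding subsequence of $\hat\theta_n$ converges to $\theta^\circ$ in $P_{\theta^*}$-probability. ∎
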